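# Minimal Vertex Splitting,

Claude

*Autonomous unpublished manuscript*

# A Square-Root Covering Theorem for Sparse Linear Systems

Abstract

Electric Vertex Splitting (EVS) prepares a sparse symmetric system for the Virtual Transmission Method (VTM) by dividing vertices into copies. Wei and Yang regard level-two splitting (four copies) and level-three splitting (eight copies) as inevitable in two and three dimensions. We study how many copies are needed when the vertices lie in $\mathbb R^d$, the matrix has finite range, and the subgraphs must have small diameter.

If the graph contains all edges of a simplicial mesh that is much wider than the subgraphs, then some vertex has $k$ copies, where $k(k-1)\ge d$. Conversely, $k$ copies suffice for every matrix once $k(k+1)/2\ge d+1$, with subgraphs of diameter $O(d)$ times the range. These subgraphs are positive definite if the matrix is generalized diagonally dominant. The worst-case number of copies is therefore $\Theta(\sqrt d)$, in contrast with the $d+1$ of Lebesgue's covering theorem, and we find it exactly for $d\le 9$. In particular, cross points can always be removed in the plane. On tetrahedral meshes as above they cannot, but they can be confined to isolated clusters.

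For general positive definite matrices, we give examples of bounded range and bounded condition number for which every splitting into small positive semidefinite subgraphs needs $d+1$ copies. This number is sharp.

**Key words**: Sparse Linear System, Electric Vertex Splitting, Cross Point, Conformal Splitting, Covering Theorem, Intersecting Family

**New words**: Row Selection

## 1. Introduction

A distributed solver for the sparse system $\mathbf{Au}=\mathbf b$ must first divide it among the processors. In VTM [1] this is done by EVS. Boundary vertices are replaced by copies, the matrix is written as a sum of local matrices, and the copies are joined by virtual transmission lines. The resulting iteration is an algebraic form of Lions' Robin method [2].

The simplest case is level-one splitting, in which no vertex has more than two copies. The convergence proof in [1] covers this case, with symmetric positive definite (SPD) subgraphs. However, Section 4 of [1] asserts that physical problems in two and three dimensions require levels two and three. The reach of the proof thus depends on a question about partitioning: how many copies of a vertex are unavoidable?

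A vertex with three or more copies is called a cross point. Cross points have been treated by special Robin parameters [3], auxiliary variables [4] and nonlocal exchange operators [5]. Pechstein [6] gives a unified theory. These works take the partition as given. Discretizations with unknowns on element faces have no algebraic cross points [6, Section 1.1], but this does not help when the matrix is already fixed.

For partitions that keep every mesh element whole, the answer is classical. A brick-wall partition uses $d+1$ copies, and Lebesgue's covering theorem shows that small subdomains cannot use fewer (see [7]). EVS has more freedom, since it only has to keep every *edge* whole.

We show that this freedom changes the answer from $d+1$ to $\Theta(\sqrt d)$. More generally, keeping every $t$ nodes of an element together costs $(d+1)^{1-1/t}$ copies, up to an absolute constant. We also show that requiring semidefinite subgraphs can force the answer back to $d+1$. To our knowledge these bounds are new.

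Several tools come from elsewhere. The lower bounds follow the method of combining a KKM-type theorem [8] with Füredi's bound on intersecting families [9]. Aharoni, Kaiser and Zerbib [10] used this method to pierce multiple intervals, and Zerbib treated $t$-wise intersections in that setting (see the survey [11]). Our construction starts from the triangular intersecting family of Erdős and Lovász [12], known in distributed computing as a crumbling wall [13]. The additional step is to choose members of this family so that nearby vertices share a subgraph of bounded diameter.

Section 2 defines the multiplicity of a splitting. Section 3 gives the lower bound, and Section 4 gives the construction. Section 5 treats larger elements, and Section 6 treats general SPD systems. Section 7 applies the results to VTM, and Section 8 concludes. The longer proofs are in the appendices.

## 2. Splitting and Multiplicity

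Let $\mathbf A=(a_{xy})$ be a symmetric matrix on a finite vertex set $V$. Each vertex has a position in $\mathbb R^d$, $d\ge1$, denoted by the same letter. Several vertices may share a position. We write $|\cdot|$ for the maximum norm, which is used for all distances, and $\#$ for cardinality. Throughout, $m=d+1$.

We say that $\mathbf A$ has **range** $r>0$ if $a_{xy}=0$ whenever $|x-y|>r$.

**Definition 2.1** (Splitting): A splitting consists of nonempty sets $V_1,\dots,V_N$ covering $V$, and symmetric matrices $\mathbf A_j$ vanishing outside $V_j\times V_j$, such that

$$\mathbf A=\mathbf A_1+\dots+\mathbf A_N. \tag{2.1}$$

The pair $(V_j,\mathbf A_j)$ is a subgraph. Vertex $x$ has one copy for each member of its **list** $F(x)=\{j:x\in V_j\}$. The **multiplicity** of the splitting is $\max_x\#F(x)$, and its **diameter** is $\max_j\operatorname{diam}V_j$.

Producing $k$ copies takes $\lceil\log_2k\rceil$ rounds of binary splitting. For a splitting of multiplicity $k$, we call this number the **level**.

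As in [1], a splitting is **conformal** if every $\mathbf A_j$ is positive semidefinite. It is **strictly conformal** if every $\mathbf A_j$ is SPD on $V_j$. It is **fill-free** if no subgraph has an edge that is absent from $\mathbf A$. All our lower bounds allow fill.

A restriction on the diameter is essential. Parallel slabs always give multiplicity two, but each slab runs across the whole domain.

**Example 2.1**: The matrix

$$\begin{pmatrix}4&-1&-1\\-1&4&-1\\-1&-1&4\end{pmatrix}$$

is the sum of three copies of $\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$, one on each edge of a triangle. The lists are $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. Three subgraphs meet at the triangle, yet no vertex is a cross point.

In general, (2.1) implies

$$F(x)\cap F(y)\ne\emptyset\quad\text{whenever }a_{xy}\ne0. \tag{2.2}$$

Conversely, every cover satisfying (2.2) carries a fill-free splitting. We give each edge to a set containing both its ends, and divide each diagonal entry among the copies of its vertex.

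We call $\mathbf A$ generalized diagonally dominant, or simply **dominant**, if there is a positive vector $w$ with

$$a_{xx}w_x>\sum_{y\ne x}|a_{xy}|w_y\quad\text{for all }x.$$

This class contains all SPD matrices with nonpositive off-diagonal entries (take $w=\mathbf A^{-1}\mathbf 1$), and hence all grounded resistor networks. The next lemma is the standard edge decomposition of such matrices [14].

**Lemma 2.1**: If $\mathbf A$ is dominant, then every cover satisfying (2.2) carries a fill-free, strictly conformal splitting.

Proof: Put $g_x=a_{xx}-\sum_{y\ne x}|a_{xy}|w_y/w_x>0$. Then

$$\mathbf u^T\mathbf{Au}=\sum_{\{x,y\},\,x\neq y}|a_{xy}|w_xw_y\Big(\frac{u_x}{w_x}+\operatorname{sgn}(a_{xy})\frac{u_y}{w_y}\Big)^2+\sum_xg_xu_x^2 .$$

Give each nonzero edge term to a set containing both ends, and divide $g_x$ equally among the copies of $x$. ∎

## 3. Lower Bound

A **mesh** is a finite simplicial complex in $\mathbb R^d$, made of $d$-simplices and their faces, whose nodes are vertices of $V$. We say that $\mathbf A$ **contains** the mesh if $a_{xy}\ne0$ on every mesh edge.

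**Theorem 3.1** (Square-Root Lower Bound): Suppose $\mathbf A$ contains a mesh that covers an axis-parallel cube $\Omega$ of side greater than $4dH$. Then, in every splitting of diameter at most $H$, some simplex meeting $\Omega$ has a node with $k$ copies, where

$$k(k-1)\ge d. \tag{3.1}$$

The proof is in Appendix 1. No definiteness is assumed. For $d=3$, the theorem forces a cross point within distance $H$ of every such cube.

**Example 3.1**: Triangulate $[0,M]^d$ by cutting each unit cube into $d!$ simplices in the standard way. Let $\mathbf A$ be the identity plus the graph Laplacian of this mesh. It is dominant and has range 1. Theorem 3.1 applies whenever $M>4dH$.

The theorem also applies to linear finite elements on any sufficiently wide simplicial mesh. The stiffness matrix plus $\sigma$ times the mass matrix contains the mesh for all but finitely many $\sigma$, because the mass matrix is positive on every edge.

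**Example 3.2**: The mesh hypothesis cannot be dropped. For the $(2d+1)$-point stencil, use the sets $2z+\{0,1\}^d$ and $2z+\mathbf 1+\{0,1\}^d$, with $z\in\mathbb Z^d$. The edge from $x$ to $x+e_l$ lies in a set of the first kind if $x_l$ is even, and of the second kind otherwise. The multiplicity is two in every dimension.

## 4. Row Selection

In this section we construct splittings of multiplicity $O(\sqrt d)$. Each vertex computes its list from its own position, without communication.

Fix $H>0$. For each **color** $i\in\{0,\dots,d\}$, let grid $i$ be the tiling by the cubes

$$\frac{iH}{m}\mathbf 1+H\big(z+[0,1)^d\big),\qquad z\in\mathbb Z^d.$$

Such shifted grids are standard in dimension theory. Let $Q_i(x)$ be the cube of grid $i$ containing $x$. The **depth** of $x$ in this cube is

$$p_i(x)=\min_{1\le l\le d}\operatorname{dist}\Big(x_l,\ \frac{iH}{m}+H\mathbb Z\Big). \tag{4.1}$$

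There is one subgraph for each cube, and empty subgraphs are discarded. A vertex lies in $d+1$ cubes, but it joins only a few of them.

**Example 4.1**: For $d=2$, arrange the colors in two rows, $\{0\}$ and $\{1,2\}$. If color 0 is deepest, the vertex takes 0 and the deeper of 1 and 2. Otherwise it takes 1 and 2. It then drops any color whose depth is more than $2r$ below the maximum. Near a point where the three depths agree, the selections are $\{0,1\}$, $\{0,2\}$ and $\{1,2\}$, as in Example 2.1.

For the general rule, choose $k$ with $k(k+1)/2\ge m$. Partition the colors into rows $I_1,\dots,I_k$ with $\#I_a\le a$. Empty rows are ignored, and ties are broken by index. Table 1 defines the selected set $\Phi(p)$ for any $p\in\mathbb R^m$.

**Table 1.** Row Selection with tolerance $r$

---

**Step 1.** Find the largest entry of $p$. Its row $I_a$ is the leading row.

**Step 2.** Take all colors of $I_a$.

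**Step 3.** From each row $I_b$ with $b>a$, take the color with the largest entry.

**Step 4.** Keep only the colors in $D(p)=\{i:p_i\ge\max p-2r\}$.

---

Vertex $x$ joins the cubes $Q_i(x)$ with $i\in\Phi(p(x))$.

**Theorem 4.1** (Square-Root Splitting): Let $\mathbf A$ have range $r$. If $H>6(d+1)r$ and

$$k(k+1)/2\ge d+1, \tag{4.2}$$

then Row Selection gives a fill-free splitting of diameter at most $H$ and multiplicity at most $k$. If $\mathbf A$ is dominant, the splitting can be taken strictly conformal. The split vertices lie in a periodic set occupying a fraction $O_d(r/H)$ of the volume.

Thus level one suffices in the plane, for every mesh and every stencil of finite range. In three dimensions, three copies suffice. Partitions by whole elements have cross points along entire subdomain edges, and the next theorem reduces them to isolated clusters.

**Theorem 4.2** (Isolated Cross Points): For $d=3$ and $H>24r$, there is a splitting with all the properties in Theorem 4.1 for $k=3$, in which every cross point lies within distance $2r$ of a cubic lattice of spacing $H/4$.

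For matrices containing a wide mesh, Theorem 3.1 shows that this spacing is optimal up to a constant factor. Theorems 4.1 and 4.2 are proved in Appendix 2.

Conditions (3.1) and (4.2) give the same least $k$ for every $d\le9$, except $d=6$. In that dimension the lower bound is the true value.

**Theorem 4.3** (Dimension Six): There is an absolute constant $C$ such that, for $H\ge Cr$, every symmetric matrix of range $r$ in $\mathbb R^6$ has a fill-free splitting of diameter at most $H$ and multiplicity at most three. It can be taken strictly conformal if the matrix is dominant.

The proof in Appendix 3 uses the Fano plane. Feng and Wang [15] used the same plane to find six-dimensional homology in the complex of intersecting families of triples.

Let $k(d)$ be the least integer with the following property. For some constant $C_d$, every dominant matrix of range $r$ in $\mathbb R^d$ has a conformal splitting of diameter at most $C_dr$ and multiplicity at most $k(d)$. Example 3.1 and Theorems 4.1 and 4.3 give the following result.

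**Corollary 4.1**: For every $d\ge1$,

$$\Big\lceil\sqrt{d+\tfrac14}+\tfrac12\Big\rceil\ \le\ k(d)\ \le\ \Big\lceil\sqrt{2d+\tfrac94}-\tfrac12\Big\rceil .$$

The lower bound is attained for all $d\le9$.

**Table 2.** Number of copies in low dimensions

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Level-$d$ splitting | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 |
| Whole elements | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
| Optimum $k(d)$ | 2 | 2 | 3 | 3 | 3 | 3 | 4 | 4 | 4 |
| Optimal level | 1 | 1 | 2 | 2 | 2 | 2 | 2 | 2 | 2 |

## 5. Larger Elements

A dominant matrix is a sum of semidefinite terms on at most two vertices. Other matrices are assembled from terms on $t$ vertices, and it is natural to keep these terms whole. The next theorem connects the square-root law with Lebesgue's theorem.

**Theorem 5.1** (Covering of $t$-Tuples): Let $t\ge2$.

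(1) Suppose a mesh covers an axis-parallel cube of side greater than $4dH$. Suppose sets $V_j$ of diameter at most $H$ are such that any $t$ or fewer nodes of a simplex lie in a common set. Then some node lies in at least $(d+1)^{1-1/t}$ sets.

(2) If $H>2t(d+1)r$, then $\mathbb R^d$ has a cover by sets of diameter at most $H$, with multiplicity at most $2e(d+1)^{1-1/t}$, such that any $t$ points at mutual distances at most $r$ lie in a common set.

Part (1) is proved in Appendix 1, and part (2) in Appendix 4.

Suppose $\mathbf A$ is a positive diagonal matrix plus semidefinite terms, each supported on at most $t$ vertices at mutual distances at most $r$. Assigning the terms as in Lemma 2.1 gives a strictly conformal splitting with the multiplicity in (2). Part (1) concerns only splittings that keep the stated tuples whole.

## 6. Conformal Splitting of General SPD Systems

For dominant matrices, conformality costs no extra copies. For other SPD matrices it can, even when the subgraphs and their entries are chosen with full knowledge of $\mathbf A$.

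**Theorem 6.1** (Conformal Lower Bound): Let $\mathbf A$ be SPD and let $0<\gamma<1$. Suppose a mesh covers an axis-parallel cube of side greater than $4dH$, and

$$|a_{xy}|\ge\gamma\sqrt{a_{xx}a_{yy}}\quad\text{on every mesh edge}. \tag{6.1}$$

Then every conformal splitting of diameter at most $H$ has multiplicity at least $1+\gamma d$. In particular, the multiplicity is at least $d+1$ if $\gamma>1-1/d$.

The proof is in Appendix 1.

**Example 6.1**: On the mesh of Example 3.1, take an integer $R\ge2$ and $\varepsilon>0$, and set

$$\mathbf A=\mathbf G+\varepsilon\mathbf I,\qquad G_{xy}=\prod_{l=1}^d\Big(1-\frac{|x_l-y_l|}{R}\Big)_+ .$$

The matrix $\mathbf G$ is the Gram matrix of the normalized indicators of the cubes $x+[0,R]^d$, and its row sums are at most $R^d$. Hence $\mathbf A$ is SPD, has range $R-1$, and has condition number at most $1+R^d/\varepsilon$, for every $M$. It satisfies (6.1) with $\gamma=(1-1/R)^d/(1+\varepsilon)$.

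For $R=2d^2$ and $\varepsilon=1/(2d)$, we get

$$\gamma\ge\frac{2d-1}{2d+1}>1-\frac1d .$$

So every conformal splitting of diameter less than $M/(4d)$ has a vertex with at least $d+1$ copies.

In the plane we may take $R=4$ and $\varepsilon=1/9$. Then $\gamma=81/160>1/2$, and the condition number is at most 145. By Theorem 4.1 this matrix has level-one splittings of bounded diameter, but for large $M$ none of them is conformal. Consequently, the Conformal Splitting Existence theorem of [1] cannot be made to preserve both the level and a small diameter.

The number $d+1$ in this example is sharp.

**Theorem 6.2** (Conformal Upper Bound): Let $\mathbf A$ be SPD with range $r$, and put $\theta=\|\mathbf A\|_\infty/\lambda_{\min}(\mathbf A)$. If $H\ge6(d+1)^{3/2}r\sqrt\theta$, then $\mathbf A$ has a fill-free, strictly conformal splitting of diameter at most $H$ and multiplicity at most $d+1$.

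The proof in Appendix 5 is a variant of the IMS localization argument [16]. The theorem gives small subgraphs only when $\theta$ is moderate. In Example 6.1, $\theta$ is bounded independently of $M$.

## 7. Convergence of VTM

Given a splitting, write $\mathbf b=\sum_j\mathbf b_j$ with $\mathbf b_j$ supported on $V_j$. Join the copies of each vertex by a tree of lines with positive impedances.

Let $e,e'$ be the ends of a line of impedance $Z_e=Z_{e'}$. Let $u_e$ be the potential at end $e$, and let $\omega_e$ be the current entering the subgraph there. Iteration $\nu$ of VTM solves

$$\mathbf A_j\mathbf u_j^\nu=\mathbf b_j+\boldsymbol\omega_j^\nu,\qquad u_e^\nu+Z_e\omega_e^\nu=u_{e'}^{\nu-1}-Z_e\omega_{e'}^{\nu-1}. \tag{7.1}$$

Here $\boldsymbol\omega_j$ sums the currents entering each vertex of subgraph $j$.

For a strictly conformal splitting, the potentials converge to the solution from every initial guess. This follows from the energy argument of [2], which we recall in Appendix 5. Combining it with Sections 4 and 6 gives the following result.

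**Corollary 7.1**: Let $\mathbf A$ have range $r$. In each case below there is a splitting on which VTM converges for all positive impedances.

1. If $\mathbf A$ is dominant and $d\le2$, level one and diameter $O(r)$ suffice.
2. If $\mathbf A$ is dominant and $d\le9$, level two and diameter $O(r)$ suffice.
3. If $\mathbf A$ is SPD and $d\le3$, level two and diameter $O(r\sqrt\theta)$ suffice.

## 8. Conclusion

We have determined the order of the number of copies that EVS needs, in the worst case, to produce small subgraphs. It is $\Theta(\sqrt d)$ for arbitrary splittings, and also for conformal splittings of dominant matrices. It is $d+1$ for conformal splittings of general SPD matrices of bounded range and bounded $\theta$.

This marks the reach of the level-one theory in [1]. With small subgraphs, that theory applies to every dominant system of finite range in the plane. It cannot cover all SPD systems in the plane, or all resistor networks in three dimensions.

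A factor $\sqrt2$ remains between the bounds on $k(d)$ for large $d$. We have also not studied how a smaller multiplicity affects the speed of convergence.

## Appendix 1. Proofs of the Lower Bounds

We use the KKM theorem [8] in this form: if closed sets $C_0,\dots,C_d$ cover a $d$-simplex, and each $C_i$ is disjoint from the $i$-th facet, then the sets have a common point.

**Lemma A1.1**: Suppose a mesh covers an axis-parallel cube $\Omega$ of side greater than $4dH$. Suppose every mesh edge has both ends in one of the sets $V_j$, each of diameter at most $H$. Then the sets can be given colors $c(j)\in\{0,\dots,d\}$ with the following property.

Assign to each node $x$ any nonzero, nonnegative vector $v(x)\in\mathbb R^m$ supported in $c(F(x))$. Then there are a simplex $x_0,\dots,x_d$ meeting $\Omega$, weights $\lambda_a\ge0$ with sum one, and $s>0$, such that

$$\sum_{a=0}^d\lambda_av(x_a)=s\mathbf 1. \tag{A1.1}$$

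Proof: After a translation, $\Omega=[-R,(2d-1)R]^d$ with $R>2H$. Define

$$\ell_0(z)=R-\frac1d\sum_{l=1}^dz_l,\qquad \ell_i(z)=R+z_i\quad(1\le i\le d).$$

The simplex $\Delta=\{z:\ell_i(z)\ge0\text{ for all }i\}$ lies in $\Omega$. Each $\ell_i$ is 1-Lipschitz. At every point of $\mathbb R^d$ some $\ell_i$ is at least $R$, because $\ell_0>R$ when all coordinates are negative.

Choose a point of $V_j$, and let $c(j)$ be an index $i$ with $\ell_i\ge R$ at that point. Then $\ell_{c(j)}>H$ on all of $V_j$.

Extend $v$ linearly over each mesh simplex. The extension is continuous, nonnegative and nowhere zero. Suppose $z\in\Delta$ and $\ell_i(z)=0$. Mesh simplices have diameter at most $H$, so $\ell_i\le H$ at every node of a simplex containing $z$. None of these nodes lies in a set of color $i$. Hence $v_i(z)=0$.

The closed sets $C_i=\{z\in\Delta:v_i(z)=\max v(z)\}$ therefore satisfy the KKM hypothesis. At a common point all entries of $v$ are equal, which is (A1.1). ∎

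In each proof below, $k$ is the largest list size among the nodes $x_a$ supplied by the lemma.

**Proof of Theorem 3.1.** The lemma applies by (2.2). Let $v(x)$ be the indicator of $c(F(x))$. Put

$$E_a=c(F(x_a)),\qquad f_a=\#E_a-1,\qquad\sigma=\sum_a\lambda_a\#E_a=ms .$$

Then $1\le\sigma\le k$, and the sets $E_a$ intersect pairwise. Taking the squared Euclidean norm in (A1.1) gives

$$\frac{\sigma^2}{m}=\sum_{a,b}\lambda_a\lambda_b\,\#(E_a\cap E_b)\ge1+\sum_a\lambda_a^2f_a .$$

Since $m\ge2$, this forces $k\ge2$. By the Cauchy–Schwarz inequality,

$$(\sigma-1)^2=\Big(\sum_a\lambda_af_a\Big)^2\le\Big(\sum_af_a\Big)\sum_a\lambda_a^2f_a\le m(k-1)\sum_a\lambda_a^2f_a .$$

Therefore

$$m\le\sigma^2-\frac{(\sigma-1)^2}{k-1}.$$

The right side is increasing for $\sigma\ge1$, so it is at most $k^2-k+1$. This is (3.1). ∎

**Proof of Theorem 5.1(1).** Use the same vectors. Now any $t$ of the sets $E_a$, with repetitions allowed, have a common element. Hence

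$$ms^t=\sum_{a_1,\dots,a_t}\lambda_{a_1}\cdots\lambda_{a_t}\,\#(E_{a_1}\cap\dots\cap E_{a_t})\ge1 .$$

It follows that $k\ge ms\ge m^{1-1/t}$. ∎

**Proof of Theorem 6.1.** The lemma applies because $\gamma>0$. Put

$$\mathbf B_i=\sum_{c(j)=i}\mathbf A_j,\qquad v_i(x)=\sqrt{(\mathbf B_i)_{xx}/a_{xx}} .$$

The matrices $\mathbf B_i$ are positive semidefinite and sum to $\mathbf A$. So $v(x)$ is a Euclidean unit vector supported in $c(F(x))$. On a mesh edge, the nonnegativity of the $2\times2$ principal minors gives

$$\langle v(x),v(y)\rangle\ge\frac{\sum_i|(\mathbf B_i)_{xy}|}{\sqrt{a_{xx}a_{yy}}}\ge\gamma .$$

Taking the squared Euclidean norm in (A1.1), we obtain

$$ms^2\ge\gamma+(1-\gamma)\sum_a\lambda_a^2\ge\gamma+\frac{1-\gamma}{m}.$$

Each $v(x_a)$ has at most $k$ nonzero entries, so its entries sum to at most $\sqrt k$. Thus $ms\le\sqrt k$, and

$$k\ge m^2s^2\ge\gamma m+1-\gamma=1+\gamma d.\qquad∎$$

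## Appendix 2. Proofs for Row Selection

**Lemma A2.1**: The depths (4.1) have the following properties.

1. $|p(x)-p(y)|\le|x-y|$.
2. If $p_i(x)>|x-y|$, then $Q_i(y)=Q_i(x)$.
3. $\max p(x)\ge H/(2m)$.

Proof: The first two follow from (4.1). For the third, note that a fixed coordinate $x_l$ is at distance less than $H/(2m)$ from $iH/m+H\mathbb Z$ for at most one color $i$. There are $d$ coordinates and $d+1$ colors, so some color is excluded by no coordinate. ∎

**Lemma A2.2**: The rule in Table 1 satisfies $\#\Phi(p)\le k$ and $\Phi(p)\subseteq D(p)$. If $|p-q|\le r$, then $\Phi(p)\cap\Phi(q)\ne\emptyset$.

Proof: With leading row $I_a$, the rule takes at most $a+(k-a)=k$ colors. The inclusion is Step 4.

Let $I_a$ and $I_b$ be the leading rows of $p$ and $q$. By symmetry assume $a\le b$. Let $i$ be the color of $I_b$ with the largest entry of $p$. Since $q$ attains its maximum in $I_b$,

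$$p_i\ge\max q-r\ge\max p-2r,\qquad q_i\ge p_i-r\ge\max q-2r .$$

So $i\in D(p)\cap D(q)$. For $q$, this color is taken in Step 2. For $p$, it is taken in Step 2 if $a=b$, and in Step 3 otherwise. ∎

**Proof of Theorem 4.1.** Each subgraph lies in a cube of side $H$. By Lemma A2.2, each vertex joins at least one and at most $k$ subgraphs.

Let $|x-y|\le r$. By Lemmas A2.1 and A2.2, the two vertices select a common color $i$, and

$$p_i(x)\ge\frac{H}{2m}-2r>r .$$

Hence $Q_i(x)=Q_i(y)$. This proves (2.2), so the cover carries a fill-free splitting. For dominant matrices, apply Lemma 2.1.

If $x$ is split, then $|p_i(x)-p_{i'}(x)|\le2r$ for two different colors. Write these depths as $\pm(x_l-\alpha)$ and $\pm(x_{l'}-\alpha')$, where $\alpha$ and $\alpha'$ are face coordinates of $Q_i(x)$ and $Q_{i'}(x)$. If $l=l'$ and the signs agree, the depths differ by $|\alpha-\alpha'|\ge H/m>2r$, which is impossible. In every other case the inequality confines $x$ to a slab of width $O(r)$. Only $O_d(1)$ such slabs occur in a period cell of side $H$. This gives the volume bound. ∎

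**Proof of Theorem 4.2.** Order the four colors by decreasing entry of $p$, and let $T_a(p)$ be the set of the first $a$ colors. Replace Table 1 by the rule

$$\Phi(p)=\begin{cases}T_3(p)&\text{if }\#D(p)=4,\\ T_2(p)\cap D(p)&\text{otherwise.}\end{cases}$$

Again $\Phi(p)\subseteq D(p)$. Let $|p-q|\le r$, and let $i$ and $j$ be the first colors for $p$ and $q$. Both lie in $D(p)\cap D(q)$. If $i\in T_2(q)$ or $j\in T_2(p)$, the selections intersect.

Otherwise, each $l\in T_2(q)$ satisfies $q_l\ge q_i\ge\max p-r$, and so lies in $D(p)\cap D(q)$. By symmetry the same holds for $T_2(p)$. Thus $\Phi(p)\supseteq T_2(p)$ and $\Phi(q)\supseteq T_2(q)$. If these two pairs intersect, we are done. If they are disjoint, then $\#D(p)=4$, so $\Phi(p)$ has three colors and meets $T_2(q)$.

The conclusions of Lemma A2.2 therefore hold with $k=3$, and the proof of Theorem 4.1 applies unchanged.

At a cross point, all four depths are at least $H/8-2r$. Each coordinate is then at least this far from $(H/4)\mathbb Z$, and hence within $2r$ of $H/8+(H/4)\mathbb Z$. ∎

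## Appendix 3. Proof for Dimension Six

Let $\Sigma=\{p\in\mathbb R^7:p\ge0,\ \sum_ip_i=1\}$.

**Lemma A3.1**: There are $\varepsilon>0$ and sets $\Psi(p)\subseteq\operatorname{supp}p$, for $p\in\Sigma$, such that $\#\Psi(p)\le3$ and $\Psi(p)\cap\Psi(p')\ne\emptyset$ whenever $|p-p'|\le\varepsilon$.

Proof:

**Step 1.** We define a rule on the boundary. For $u\in\partial\Sigma$, sort the entries as $u_{(1)}\ge\dots\ge u_{(7)}=0$. The six gaps $g_l=u_{(l)}-u_{(l+1)}$ have sum at least $1/7$, so the largest is at least $1/42$.

Apply Table 1 to the vector $g(u)$, with $k=3$ and tolerance $\eta=1/200$. Every selected gap is at least $1/42-2\eta>\eta$. For a selected $l$, let $e_l(u)$ be the smallest index among the $l$ largest entries of $u$. Put

$$E(u)=\{e_l(u):l\in\Phi(g(u))\}.$$

Then $E(u)\subseteq\operatorname{supp}u$ and $\#E(u)\le3$.

If $|u-u'|\le\eta/2$, then $|g(u)-g(u')|\le\eta$, so some $l$ is selected for both. Since $g_l(u)>\eta$, the $l$ largest entries of $u$ and $u'$ have the same indices. Hence $E(u)\cap E(u')\ne\emptyset$.

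**Step 2.** Triangulate $\partial\Sigma$ by simplices of diameter at most $\eta/2$. Let $\beta_v(u)$ be the barycentric coordinate of $u$ at node $v$, and put $\tau(u)=\{v:\beta_v(u)>0\}$. The boundary has dimension five, so $\#\tau(u)\le6$. Choose a node $v(u)$ with $\beta_{v(u)}(u)\ge1/6$. For each node $v$, fix a three-element set $\hat E(v)\supseteq E(v)$.

Identify the seven indices with the points of the Fano plane. It has seven lines of three points, and any two lines meet in one point. Two lines together cover five points, so a three-element set is disjoint from at most one line. Consequently, some line $L(u)$ meets $\hat E(v)$ for all $v\in\tau(u)$.

**Step 3.** Put $s=1-7\min_ip_i$. If $s>0$, then $p=(1-s)\mathbf 1/7+su$ for a unique $u\in\partial\Sigma$. Define

$$\Psi(p)=\begin{cases}E(v(u))&\text{if }s>2/3,\\ \hat E(v(u))&\text{if }1/3<s\le2/3,\\ L(u)&\text{if }0<s\le1/3,\end{cases}$$

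and take any line if $s=0$. For $s<1$, the vector $p$ has full support. For $s=1$, we have $E(v(u))\subseteq\operatorname{supp}v(u)\subseteq\operatorname{supp}u$. So the support condition holds.

**Step 4.** By uniform continuity, choose $\varepsilon$ so that $|p-p'|\le\varepsilon$ has two consequences. First, $|s-s'|\le1/12$. Second, if $s,s'\ge1/4$, then $|\beta_v(u)-\beta_v(u')|<1/6$ for all $v$.

Take such $p,p'$, with $s\ge s'$. If $s\le1/3$, both selections are lines, and they meet. Otherwise $s'\ge1/4$, so both $v(u)$ and $v(u')$ lie in $\tau(u')$. If $s'>1/3$, the selections contain $E(v(u))$ and $E(v(u'))$, which meet by Step 1. If $s'\le1/3$, then $s\le2/3$, and $\hat E(v(u))$ meets $L(u')$ by Step 2. ∎

**Proof of Theorem 4.3.** For $H>14r$, define $\pi(x)\in\Sigma$ by

$$\pi_i(x)=\frac{(p_i(x)-r)_+}{\sum_l(p_l(x)-r)_+}.$$

By Lemma A2.1, the denominator is at least $H/14-r$. Let $x$ join the cubes $Q_i(x)$ with $i\in\Psi(\pi(x))$.

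If $|x-y|\le r$, then $|\pi(x)-\pi(y)|\le8r/(H/14-r)$. This is at most $\varepsilon$ when $H\ge Cr$ for a suitable absolute $C$. The two vertices then select a common color $i$. The support condition gives $p_i(x)>r$, so $Q_i(x)=Q_i(y)$. Thus (2.2) holds, and we conclude as in Theorem 4.1. ∎

## Appendix 4. Proof for Larger Elements

**Lemma A4.1**: Let $1\le t\le q$ be integers, and let $\#I=\binom qt$. There is a rule assigning to each $p\in\mathbb R^I$ a set $\Phi_{q,t}(p)\subseteq I$ of at most $\binom{q-1}{t-1}$ elements, with the following property.

Suppose $p^1,\dots,p^t$ have mutual distances at most $r$, and $\max p^a\ge\mu$ for all $a$. Then some $i$ is selected for all of them, and $p_i^a\ge\mu-(t-1)r$ for at least one $a$.

Proof: We use induction on $q$. If $t=1$, select the largest entry. If $t=q$, select the only index.

Otherwise, partition $I$ into $I'$ and $I''$, of sizes $\binom{q-1}{t-1}$ and $\binom{q-1}{t}$. Say that $p$ has type one if its maximum is attained in $I'$, and type two otherwise. For type one, select all of $I'$. For type two, select

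$$\Phi_{q-1,t-1}(p|_{I'})\ \cup\ \Phi_{q-1,t}(p|_{I''}).$$

This set has at most $\binom{q-2}{t-2}+\binom{q-2}{t-1}=\binom{q-1}{t-1}$ elements.

If all $p^a$ have type one, take an index in $I'$ where $p^1$ is largest. If all have type two, use the induction hypothesis on $I''$.

In the remaining case, between 1 and $t-1$ vectors have type two. Each is within $r$ of a vector of type one, so its maximum on $I'$ is at least $\mu-r$. Apply the induction hypothesis on $I'$ to these vectors, with repetitions if necessary. It gives a common index $i\in I'$ at which some entry is at least $\mu-r-(t-2)r$. Every vector of type one also selects $i$. ∎

**Proof of Theorem 5.1(2).** Let $q$ be the least integer with $\binom qt\ge m$. Then $q>t$. Pad the depth vector $p(x)$ with zeros to length $\binom qt$, and apply Lemma A4.1. Let $x$ join $Q_i(x)$ for each selected index that is a real color.

Take $t$ points at mutual distances at most $r$, and put $\mu=H/(2m)>tr$. They select a common index $i$ at which one of them has depth greater than $r$. So $i$ is a real color, and by Lemma A2.1 all the points join the same cube. Taking the points equal shows that the sets cover $\mathbb R^d$.

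The multiplicity is at most $m$, which proves the bound if $m^{1/t}\le2e$. Suppose $m^{1/t}>2e$. From $m\le(eq/t)^t$ we get $q/t-1\ge m^{1/t}/(2e)$. By the minimality of $q$, the multiplicity is at most

$$\binom{q-1}{t-1}=\binom{q-1}{t}\frac{t}{q-t}<\frac{m}{q/t-1}\le2e\,m^{1-1/t}.\qquad∎$$

## Appendix 5. Proofs for Conformal Splitting and Convergence

**Proof of Theorem 6.2.** Put $\rho=3r\sqrt{m\theta}$, so that $\rho\le H/(2m)$. For each cube $Q$ of the $m$ grids, define

$$\psi_Q(x)=\big(\operatorname{dist}(x,\mathbb R^d\setminus Q)-\max p(x)+\rho\big)_+ .$$

This function is 2-Lipschitz, and it vanishes outside $Q$ by Lemma A2.1. The vector $\psi(x)=(\psi_Q(x))_Q$ has at most $m$ nonzero entries, and its largest entry is $\rho$.

Put $\chi(x)=\psi(x)/\|\psi(x)\|_2$ and $g_{xy}=\langle\chi(x),\chi(y)\rangle$. For $|x-y|\le r$,

$$2\rho^2(1-g_{xy})\le2\|\psi(x)\|_2\|\psi(y)\|_2(1-g_{xy})\le\|\psi(x)-\psi(y)\|_2^2\le8mr^2 .$$

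Hence $0\le1-g_{xy}\le4/(9\theta)$. Since $\theta\ge1$, we have $g_{xy}\ge5/9$.

Define $B_{xy}=a_{xy}/g_{xy}$ where $a_{xy}\ne0$, and $B_{xy}=0$ elsewhere. Then $|B_{xy}-a_{xy}|\le4|a_{xy}|/(5\theta)$. By symmetry,

$$\|\mathbf B-\mathbf A\|_2\le\|\mathbf B-\mathbf A\|_\infty\le\tfrac45\lambda_{\min}(\mathbf A),$$

so $\mathbf B$ is SPD. Set

$$V_Q=\{x\in V:\chi_Q(x)>0\},\qquad(\mathbf A_Q)_{xy}=\chi_Q(x)B_{xy}\chi_Q(y).$$

Each $\mathbf A_Q$ is fill-free and SPD on $V_Q\subseteq Q$. Each vertex lies in at most $m$ of the sets $V_Q$. Finally, $\sum_Q(\mathbf A_Q)_{xy}=g_{xy}B_{xy}=a_{xy}$. ∎

**Proof of Corollary 7.1.** Theorems 4.1 and 6.2 supply strictly conformal splittings of the stated levels and diameters. It remains to prove convergence.

Eliminating the currents from (7.1) adds a nonnegative diagonal matrix to each $\mathbf A_j$. So every iteration is uniquely defined.

Let $\mathbf u=\mathbf A^{-1}\mathbf b$. At each vertex $x$, the residuals $(\mathbf A_j\mathbf u-\mathbf b_j)_x$ sum to zero over the copies. They are therefore the net inflows of a current on the tree of copies, with $\omega_e=-\omega_{e'}$. This gives a fixed point of (7.1). Subtracting it, we may assume that all $\mathbf b_j$ vanish.

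Put $W^\nu=\sum_e(u_e^\nu+Z_e\omega_e^\nu)^2/Z_e$, summed over all line ends. For $\nu\ge1$, (7.1) gives

$$W^{\nu+1}=\sum_e\frac{(u_e^\nu-Z_e\omega_e^\nu)^2}{Z_e}=W^\nu-4\sum_eu_e^\nu\omega_e^\nu=W^\nu-4\sum_j(\mathbf u_j^\nu)^T\mathbf A_j\mathbf u_j^\nu .$$

Since $W^\nu\ge0$, the last terms are summable over $\nu$. Each $\mathbf A_j$ is SPD on $V_j$, so the errors $\mathbf u_j^\nu$ tend to zero. ∎
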